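\documentclass[conference,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\Dc}{\Delta^{\mathrm{c}}}
\newcommand{\Rc}{R^{\mathrm{c}}}

\title{Variational Formulas for the Worst-Case Ratio of Guessing Losses over Two Memoryless Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the largest factor by which the optimal expected loss in guessing a secret can grow when the data are observed through $n$ uses of one finite memoryless channel instead of another. The worst case is taken over all joint distributions of the secret and the data. We give a single-letter variational formula for the exponential rate of this factor. The rate is the same for the probability of error, the conditional entropy, and every bounded non-increasing loss that vanishes exactly at certainty. It equals the largest weighted gap between R\'enyi divergences of order below one at the two outputs. A second formula covers codes with arbitrary message probabilities. It shows that the worst case is then attained, to exponential order, by a pair of codewords or by a random code. Both formulas hold for all pairs of finite channels with a common input alphabet, and both extend to list decoding.
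\end{abstract}

\section{Introduction}
Operational measures of information leakage evaluate a mechanism by how much it helps an adversary to guess a secret $U$ correlated with the data $X$~\cite{Alvim,Issa,Liao}. The designer knows neither the secret nor the way in which guesses are scored, so it matters which conclusions are independent of these choices. Kurri, Kosut, and Sankar~\cite{KKS} found such a conclusion for two \emph{distributions} $P_X$ and $Q_X$. They apply a gain function to the probability of a correct guess, take the ratio of the optimal expected gains under the two distributions, and maximize over $P_{U|X}$. The logarithm of the result is $D_\infty(P_X\|Q_X)$ for a wide class of gains. They also treat the logarithmic score, for which their formula reads
\begin{align}\label{eq:kks}
\sup_{P_{U|X}}\log\frac{H(P_U)}{H(Q_U)}=D_\infty(P_X\|Q_X).
\end{align}
The consequences for leakage are developed in~\cite{KKS,KSK}.

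This paper asks the same question for two \emph{mechanisms}. Let $Y^n$ and $Z^n$ be the outputs of finite memoryless channels $W$ and $V$ with input $X^n$. By what factor can the guessing loss given $Y^n$ exceed the loss given $Z^n$? In the language of coding, how much can the error probability of a fixed code grow when $V$ is replaced by $W$ and the decoder is re-optimized?

Earlier work on the comparison of channels answers related questions. The factor is at most one for the probability of error exactly when $V$ is a degraded version of $W$~\cite{Blackwell,Buscemi}. It is at most one for the conditional entropy exactly when $W$ is less noisy than $V$~\cite{KM,MP}. When these orders fail, Le Cam's deficiency~\cite{LeCam,Raginsky} and the advantage of Kougang-Yombi and H\k{a}z{\l}a~\cite{KH} bound \emph{differences} of error probabilities or of entropies. Such bounds do not control exponentially small losses. Exponential comparisons are known for independent observations of one fixed parameter~\cite{Chernoff,Torgersen,MS}, as are criteria for dominance in large samples~\cite{MPST,FFHT}. That setting corresponds to repetition codes. For general codes, the classical bounds on the best error exponent of even one channel do not meet at low rates~\cite{Gallager,SGB}, so one cannot simply evaluate the two losses separately.

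We show that the worst-case ratio nevertheless has a single-letter rate. Write $H_\ell(U|Y)$ for the optimal expected loss. We prove
\begin{align}\label{eq:intro1}
\lim_{n\to\infty}\frac1n\sup_{P_{UX^n}}\log\frac{H_\ell(U|Y^n)}{H_\ell(U|Z^n)}
=\sup_{\alpha\in(0,1)}\sup_{P,Q}\,(1-\alpha)\big[D_\alpha(PV\|QV)-D_\alpha(PW\|QW)\big],
\end{align}
where $P$ and $Q$ are distributions of one input letter. The loss $\ell$ may be the logarithmic loss or any bounded non-increasing function with $\ell(1)=0<\ell(1/2)$; see Theorem~\ref{thm:secret}. Thus the insensitivity to the score found in~\cite{KKS} persists, but finite R\'enyi orders replace the order $\infty$.

We then restrict the supremum to codes, that is, to the case in which $X^n$ is a function of $U$. The number of messages and their probabilities remain arbitrary. For the same losses, Theorem~\ref{thm:code} shows that the rate becomes
\begin{align}\label{eq:intro2}
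\max\Big\{\sup_{\alpha\in(0,1)}\max_{x,x'}\,(1-\alpha)\big[D_\alpha(V_x\|V_{x'})-D_\alpha(W_x\|W_{x'})\big],\
\max_{\rho\in[0,1],\,P}\big[E_0(\rho,P,V)-E_0(\rho,P,W)\big]\Big\},
\end{align}
where $W_x=W(\cdot|x)$ and $E_0$ is Gallager's function. The first term comes from codes with two words and the second from random codes. No other code is exponentially more sensitive to the change of channel than the worse of these two families. To our knowledge, neither formula was known. Both theorems also cover list decoding and allow zero transition probabilities.

The upper bounds replace one channel use at a time, which is a standard way to tensorize comparisons of channels. Applied to the error probability itself, this step need not give the right rate. We apply it instead to a smoothed error functional that behaves locally like a power function with a slowly varying exponent.

\section{Variational Characterizations of the Loss Ratio}
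All alphabets are finite and logarithms are natural. We fix channels $W:\cX\to\cY$ and $V:\cX\to\cZ$, and write $PW$ for the output distribution of $W$ under the input distribution $P$. Given $P_{UX^n}$, the sequences $Y^n$ and $Z^n$ are obtained by sending $X^n$ through $W^n$ and $V^n$. In a supremum of ratios, terms $0/0$ are omitted and $a/0=\infty$ for $a>0$. Accordingly, terms $\infty-\infty$ are omitted in \eqref{eq:intro1} and \eqref{eq:intro2}.

\begin{definition}[Loss ratios]
For $\ell:[0,1]\to[0,\infty]$, let
\begin{align}
H_\ell(U|Y)=\inf_{P_{\hat U|Y}}\E\big[\ell(P_{\hat U|Y}(U|Y))\big],\qquad
R_n(\ell)=\sup_{P_{UX^n}}\frac{H_\ell(U|Y^n)}{H_\ell(U|Z^n)},
\end{align}
where $U$ has an arbitrary finite alphabet. Let $\Rc_n(\ell)$ be the same supremum restricted to distributions under which $X^n$ is a function of $U$.
\end{definition}

\begin{definition}[Index of a loss]
Let $k\ge2$ be an integer. A bounded non-increasing $\ell:[0,1]\to[0,\infty)$ has index $k$ if $\ell(\frac1{k-1})=0<\ell(\frac1k)$. The logarithmic loss $\ell(t)=-\log t$ is assigned index $2$.
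\end{definition}

Every bounded non-increasing loss that vanishes at $1$, but not on all of $(0,1]$, has an index. The loss $1-t$ gives the probability of error and has index $2$, as do the $\alpha$-losses of~\cite{Liao} with $\alpha>1$. The loss $\mathbf 1\{t<1/L\}$ gives the error probability of the best list of $L$ guesses and has index $L+1$.

\begin{definition}[Hellinger transform and Gallager's function~\cite{Torgersen,Gallager}]
Let $\mathcal S_k$ be the set of $s\in(0,1)^k$ with $\sum_js_j=1$. For $s\in\mathcal S_k$, $\rho\ge0$, and distributions $Q_1,\dots,Q_k$ on a common alphabet, let
\begin{align}
B_s(Q_1,\dots,Q_k)=\sum_y\prod_{j=1}^kQ_j(y)^{s_j},\qquad
E_0(\rho,P,W)=-\log\sum_y\Big(\sum_xP(x)W(y|x)^{\frac1{1+\rho}}\Big)^{1+\rho}.
\end{align}
\end{definition}

The R\'enyi divergence of order $\alpha\in(0,1)$ is $D_\alpha=\frac1{\alpha-1}\log B_{(\alpha,1-\alpha)}$. Also, $E_0$ is $\rho$ times the Sibson mutual information of order $1/(1+\rho)$. Our two main results follow. For $k=2$ they give \eqref{eq:intro1} and \eqref{eq:intro2}.

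\begin{theorem}[Arbitrary secrets]\label{thm:secret}
For all finite channels $W,V$ with a common input alphabet and every loss $\ell$ of index $k$,
\begin{align}\label{eq:secret}
\lim_{n\to\infty}\frac1n\log R_n(\ell)=\Delta_k:=\sup_{s\in\mathcal S_k}\ \sup_{P_1,\dots,P_k}\log\frac{B_s(P_1W,\dots,P_kW)}{B_s(P_1V,\dots,P_kV)}\in[0,\infty],
\end{align}
where $P_1,\dots,P_k$ are distributions on $\cX$.
\end{theorem}

\begin{theorem}[Codes with arbitrary message probabilities]\label{thm:code}
Under the same assumptions,
\begin{align}\label{eq:code}
\lim_{n\to\infty}\frac1n\log\Rc_n(\ell)=\Dc_k:=\max\bigg\{&\sup_{s\in\mathcal S_k}\ \max_{x_1,\dots,x_k}\log\frac{B_s(W_{x_1},\dots,W_{x_k})}{B_s(V_{x_1},\dots,V_{x_k})},\nonumber\\
&\max_{\rho\in[0,k-1]}\ \max_P\big[E_0(\rho,P,V)-E_0(\rho,P,W)\big]\bigg\},
\end{align}
where the letters $x_1,\dots,x_k$ need not be distinct.
\end{theorem}

The proofs are in Sections~\ref{sec:secret} and~\ref{sec:code}. The logarithmic loss is treated in Appendix~\ref{app:log}.

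\begin{remark}\label{rem:both}
Neither term in \eqref{eq:code} can be dropped, even for $k=2$. Let $W$ have a single output, let $V$ be binary symmetric with crossover probability $p\in(0,1/2)$, and put $\zeta=2\sqrt{p(1-p)}$. The first term is $-\log\zeta$. The second is the cutoff rate $-\log\frac{1+\zeta}2$, which is smaller. Next let $|\cX|=3$, let $W$ output a uniformly chosen two-element set containing its input, and let $V$ erase its input with probability $1/2$. For distinct letters both Hellinger transforms equal $1/2$, so the first term is zero. For the uniform input, $I(X;Y)=\log\frac32<\frac12\log3=I(X;Z)$. These are the slopes of $E_0$ at $\rho=0$, so the second term is positive.
\end{remark}

\begin{remark}
The change of measure behind \eqref{eq:kks}, together with data processing, gives $\Delta_k\le\min_K\max_xD_\infty(W_xK\|V_x)$, where $K$ ranges over channels from $\cY$ to $\cZ$. In the first example of Remark~\ref{rem:both} this bound is $-\log2p$. That is more than twice the true rate $\Delta_2=-\log\zeta$ (see Corollary~\ref{cor:chernoff}).
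\end{remark}

\begin{remark}
The lower bounds use unequal message probabilities. The upper bounds apply in particular to equiprobable messages, but we do not claim that they are always tight for that subclass.
\end{remark}

For positive channels, Theorem~\ref{thm:secret} has the following nonasymptotic form, proved in Appendix~\ref{app:finite}.

\begin{proposition}\label{prop:finite}
Suppose that all entries of $W$ and $V$ are at least $\delta\in(0,1)$, and let $\ell(t)=\mathbf 1\{t<\frac1{k-1}\}$. Then, for every $n$,
\begin{align}
e^{n\Delta_k}\le R_n(\ell)\le\frac{k^{k+1}}{k!}\,\delta^{-\sqrt{2n\log k}}\,e^{n\Delta_k}.
\end{align}
\end{proposition}

\section{Applications to Information Leakage and Channel Comparison}
When $W$ has a single output, $\log R_n(\ell)$ measures the leakage of $V^n$ by the largest multiplicative reduction in the adversary's loss.

\begin{corollary}[Leakage rate of a loss]\label{cor:chernoff}
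For every loss of index $2$, the leakage rate is the largest Chernoff information between two inputs:
\begin{align}
\lim_{n\to\infty}\frac1n\sup_{P_{UX^n}}\log\frac{H_\ell(U)}{H_\ell(U|Z^n)}=\max_{x,x'}\sup_{\alpha\in(0,1)}(1-\alpha)D_\alpha(V_x\|V_{x'}).
\end{align}
\end{corollary}

Indeed, the numerator in \eqref{eq:secret} is one. The denominator is concave in each $P_j$, so it is minimized at point masses.

Theorem~\ref{thm:code} transfers error exponents from one channel to another, whatever the structure of the code.

\begin{corollary}[Change of channel]
Suppose that $\Dc_{L+1}<\infty$. If a sequence of codes has error exponent $E$ on $V$ under optimal decoding with list size $L$, then its exponent on $W$ under optimal decoding with list size $L$ is at least $E-\Dc_{L+1}$. In particular, at every rate the list-$L$ reliability function of $W$ is at least that of $V$ minus $\Dc_{L+1}$.
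\end{corollary}

\begin{remark}
The two rates measure the failure of the two orders of K\"orner and Marton~\cite{KM}. Recall that $W$ is less noisy than $V$ if $I(U;Y)\ge I(U;Z)$ for all $P_{UX}$, and more capable if $I(X;Y)\ge I(X;Z)$ for all $P_X$. The first condition is equivalent to $D(PW\|QW)\ge D(PV\|QV)$ for all $P,Q$, and both conditions pass to $W^n$ and $V^n$ (see~\cite[Section~I-B]{MP}). Our theorems for the logarithmic loss therefore show that these orders imply $\Delta_2=0$ and $\Dc_2=0$, respectively. The converses follow by letting $\alpha\uparrow1$ in the divergence inequalities given by $\Delta_2=0$, and by differentiating $E_0$ at $\rho=0$.
\end{remark}

Finally, consider adversaries who are scored by a function of the secret and an action, as in~\cite{Alvim}. Let $\mathsf L:\mathcal U\times\mathcal A\to[0,\infty)$ be a finite loss matrix, and let $H_{\mathsf L}(U|Y)=\min_{a(\cdot)}\E[\mathsf L(U,a(Y))]$. Call $G\subseteq\mathcal U$ \emph{conflicting} if no action has zero loss at every element of $G$.

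\begin{theorem}[Finite decision problems]\label{thm:decision}
Fix $\mathsf L$, independent of $n$, and suppose that the largest size of an inclusion-minimal conflicting set is $k\ge2$. Then
\begin{align}
\lim_{n\to\infty}\frac1n\sup_{P_{UX^n}}\log\frac{H_{\mathsf L}(U|Y^n)}{H_{\mathsf L}(U|Z^n)}=\Delta_k,
\end{align}
where $U$ takes values in $\mathcal U$.
\end{theorem}

The proof is in Section~\ref{sec:decision}.

\section{Proofs}
\subsection{Notation and Two Lemmas}
Fix $k$. Let $d=|\cX|$, and let $\delta$ be the smallest positive entry of $W$ and $V$. A \emph{column} is one of the vectors $w_y=W(y|\cdot)$ or $v_z=V(z|\cdot)$. Its entries lie in $\{0\}\cup[\delta,1]$.

For a finite nonnegative vector $\pi$, let $S(\pi)$ be the sum of its entries, and let $T(\pi)$ be the sum that remains after the $k-1$ largest entries are removed. The function $T$ is a minimum of linear forms with nonnegative coefficients. It is therefore non-decreasing, homogeneous, and superadditive. On vectors of length $k$ it is the smallest entry.

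An \emph{array} of length $n$ is a nonnegative function $p(u,x^n)$ with finitely many rows $u$. Its total mass is $|p|$. For a function $F$ of vectors, put
\begin{align}
F[p,W]=\sum_{y^n}F(\pi_{y^n}),\qquad \pi_{y^n}(u)=\sum_{x^n}p(u,x^n)W^n(y^n|x^n),
\end{align}
and define $F[p,V]$ likewise. If $|p|=1$, then $T[p,W]$ is the optimal error probability with list size $k-1$.

We use four classes of arrays: all arrays, arrays with $k$ rows, \emph{code} arrays (at most one nonzero entry in each row), and \emph{diagonal} arrays ($U=X^n$). Let $C_n^{\rm all}$, $C_n^{k}$, $C_n^{\rm code}$, and $C_n^{\rm diag}$ be the least constants $C\ge0$ such that $T[p,W]\le C\,T[p,V]$ on the respective class. The value is $\infty$ if there is no such constant.

For a bounded loss of index $k$ we have
\begin{align}
\ell(1/k)\,T(\pi)\le\inf_{P_{\hat U}}\sum_u\pi_u\,\ell(P_{\hat U}(u))\le\ell(0)\,T(\pi).
\end{align}
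The first inequality holds because at most $k-1$ symbols have $P_{\hat U}(u)>1/k$. The second follows by guessing uniformly among the $k-1$ largest entries. Thus $R_n(\ell)$ and $\Rc_n(\ell)$ are within constant factors of $C_n^{\rm all}$ and $C_n^{\rm code}$. For bounded losses it remains to find the rates of these two sequences.

\begin{lemma}[Truncation]\label{lem:trunc}
Let $\eta\in(0,1)$. Suppose that $T[p,W]\le\Lambda\,T[p,V]^{1-\eta}|p|^\eta$ for all arrays of length $n$ in one of the four classes. Then the constant of that class satisfies
\begin{align}
C_n\le\big(\Lambda\,k^\eta(d/\delta)^{n\eta}\big)^{1/(1-\eta)}.
\end{align}
\end{lemma}
\begin{proof}
Take $p$ in the class with $t=T[p,W]>0$, and let $p'=\min\{p,t\delta^{-n}\}$ entrywise. Then $p'$ is in the same class. Fix $y^n$, and let $\pi$ and $\pi'$ be the vectors associated with $p$ and $p'$. If $\pi'_u\ne\pi_u$, then a truncated entry contributes to $\pi'_u$ with a likelihood of at least $\delta^n$, so $\pi'_u\ge t$. Hence $\min\{\pi,t\}\le\pi'\le\pi$. Every entry of $\pi$ outside the $k-1$ largest is at most $T(\pi)\le t$, so $T(\min\{\pi,t\})=T(\pi)$. It follows that $T[p',W]=t$.

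Superadditivity gives $\sum_{x^n}T(p(\cdot,x^n))\le t$. Therefore
\begin{align}
|p'|\le t+(k-1)d^nt\delta^{-n}\le k(d/\delta)^nt.
\end{align}
The hypothesis for $p'$ and the monotonicity of $T$ now give $t\le\Lambda\,T[p,V]^{1-\eta}(k(d/\delta)^nt)^\eta$. Rearranging proves the lemma.
\end{proof}

\begin{lemma}[Replacing one letter at a time]\label{lem:hybrid}
Consider the class of arrays with $k$ rows or the class of code arrays. Suppose that $F[p,W]\le\gamma F[p,V]$ for all arrays of length $1$ in the class. Then $F[p,W]\le\gamma^nF[p,V]$ for all arrays of length $n$ in the class. If, in addition, $cT\le F\le c'\,T^{1-\eta}S^\eta$ for constants $c,c'>0$ and $\eta\in(0,1)$, then
\begin{align}\label{eq:hybrid}
\limsup_{n\to\infty}\frac1n\log C_n\le\frac{\log\gamma+\eta\log(d/\delta)}{1-\eta}.
\end{align}
\end{lemma}
\begin{proof}
Fix a position $i$ and outputs $y_1,\dots,y_{i-1},z_{i+1},\dots,z_n$. The array
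\begin{align}
A(u,x)=\sum_{x^n:\,x_i=x}p(u,x^n)\prod_{j<i}W(y_j|x_j)\prod_{j>i}V(z_j|x_j)
\end{align}
has length $1$ and is in the class. Apply the hypothesis to $A$ and sum over the fixed outputs. This shows that replacing $V$ by $W$ at position $i$ costs a factor of at most $\gamma$, which proves the first claim. By H\"older's inequality, $F[p,V]\le c'\,T[p,V]^{1-\eta}|p|^\eta$. So Lemma~\ref{lem:trunc} applies with $\Lambda=\gamma^nc'/c$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:secret}}\label{sec:secret}
We start with the lower bound. For $s\in\mathcal S_k$ and $a\in[0,\infty)^k$, with $t_k=1$, we have
\begin{align}\label{eq:mixture}
\int_{(0,\infty)^{k-1}}\min_{j\le k}(t_ja_j)\prod_{j<k}t_j^{-s_j-1}\,dt_j=c(s)\prod_{j\le k}a_j^{s_j},\qquad 0<c(s)<\infty.
\end{align}
Both sides vanish if some $a_j=0$. Otherwise the identity follows by rescaling $t_j$ by $a_k/a_j$. The constant is finite because, in the variables $\tau_j=\log t_j$, its integrand is $\exp(\min_j\tau_j-\sum_js_j\tau_j)\le\exp(-\|\tau\|_\infty\min_js_j)$.

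Apply the definition of $C_n^k$ to the array with rows $t_jP_j^n$, and integrate as in \eqref{eq:mixture}. If $C_n^k$ is finite, this gives
\begin{align}\label{eq:lower1}
B_s(P_1W,\dots,P_kW)^n\le C_n^k\,B_s(P_1V,\dots,P_kV)^n.
\end{align}
Hence $C_n^{\rm all}\ge C_n^k\ge e^{n\Delta_k}$ for every $n$. For the upper bound we may assume that $\Delta_k<\infty$.

\emph{Step 1: Reduction to $k$ rows.} Color the rows independently and uniformly with $k$ colors, as in color-coding~\cite{AYZ}. For a vector $\pi$, let $a_j$ be the sum of its entries of color $j$. We claim that
\begin{align}\label{eq:color}
\frac{k!}{k^{k+1}}\,T(\pi)\le\E\big[\min_ja_j\big]\le T(\pi).
\end{align}
Some color misses the $k-1$ largest entries, which gives the second inequality. For the first, sort $\pi$ in decreasing order, pad it with zeros, and cut it into consecutive blocks of length $k$. Block $i$ receives all $k$ colors with probability $k!/k^k$, and it then adds at least $\pi_{ik}$ to every $a_j$. Since $\sum_i\pi_{ik}\ge T(\pi)/k$, the claim follows. Merging rows of equal color and averaging over the coloring, we obtain
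\begin{align}\label{eq:reduce}
C_n^{\rm all}\le\frac{k^{k+1}}{k!}\,C_n^k.
\end{align}

\emph{Step 2: A smoothed minimum.} For $\eta\in[0,1)$ and $r>0$, define
\begin{align}
f(a)=\Big(\sum_{j=1}^ka_j^{-r}\Big)^{-(1-\eta)/r}\prod_{j=1}^ka_j^{\eta/k},
\end{align}
with $f(a)=0$ if some $a_j=0$. This function is homogeneous of degree one, and
\begin{align}\label{eq:fbounds}
k^{-1/r}\,T\le f\le T^{1-\eta}S^\eta.
\end{align}
As a function of $(\log a_j)_j$, the function $\log f$ has gradient $s_j(a)=(1-\eta)q_j+\eta/k$, where $q_j=a_j^{-r}/\sum_ia_i^{-r}$. Thus $s(a)\in\mathcal S_k$. Its second derivative in a direction $h$ is $-(1-\eta)r\operatorname{Var}_q(h)\in[-r\|h\|_\infty^2,0]$. By Taylor's theorem, for positive $a$, $b\ge0$, and $\tau_j\in\{0\}\cup[e^{-b},1]$,
\begin{align}\label{eq:taylor}
e^{-rb^2/2}f(a)\prod_j\tau_j^{s_j(a)}\le f(a_1\tau_1,\dots,a_k\tau_k)\le f(a)\prod_j\tau_j^{s_j(a)}.
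\end{align}
Let $A$ be an array of length $1$ with rows $a_jP_j$, where $a_j>0$ and the $P_j$ are distributions. Suppose that all positive entries of the $P_jW$ and $P_jV$ are at least $e^{-b}$. The vector $s(a)$ does not depend on the output, so summing \eqref{eq:taylor} over outputs gives
\begin{align}\label{eq:bounded}
f[A,W]\le e^{\Delta_k+rb^2/2}f[A,V].
\end{align}

\emph{Step 3: Removing the condition on the entries.} Let $\eta>0$, $K>d/\delta$, and $\kappa=d/(\delta K)$. Let $A$ be any array of length $1$ with $k$ nonzero rows. (If a row is zero, then $f[A,W]=0$.) Sort the positive entries of row $j$ in decreasing order, and cut the list wherever an entry exceeds $K$ times the next. This writes the row as a sum of at most $d$ pieces $A_{j,1},A_{j,2},\dots$. For $\mathbf i=(i_1,\dots,i_k)$, let $A_{\mathbf i}$ be the array with rows $A_{j,i_j}$. Positive entries within a piece differ by a factor of at most $K^d$. So \eqref{eq:bounded} holds for each $A_{\mathbf i}$ with $b=\log(dK^d/\delta)$.

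Fix a column $w$. If $Aw$ has a zero entry, then $f(Aw)$ and all $f(A_{\mathbf i}w)$ vanish. Otherwise, let $i_j^*$ be the first index with $A_{j,i_j^*}w>0$, and put $f^*=f(A_{\mathbf i^*}w)$. By the choice of cuts, $\sum_{i>i_j^*}A_{j,i}w\le\kappa A_{j,i_j^*}w$. The function $f$ is non-decreasing. Since $s_j\ge\eta/k$, multiplying one argument by $\kappa$ multiplies $f$ by at most $\kappa^{\eta/k}$. Hence
\begin{align}
f^*\le f(Aw)\le(1+\kappa)f^*,\qquad f^*\le\sum_{\mathbf i}f(A_{\mathbf i}w)\le(1+d^k\kappa^{\eta/k})f^*.
\end{align}
Summing over columns and using \eqref{eq:bounded}, we get
\begin{align}
f[A,W]\le(1+\kappa)(1+d^k\kappa^{\eta/k})\,e^{\Delta_k+rb^2/2}f[A,V].
\end{align}
Given $\eta$ and $\gamma>e^{\Delta_k}$, choose $K$ large and then $r$ small, so that the factor on the right is at most $\gamma$. By \eqref{eq:fbounds}, the bound \eqref{eq:hybrid} holds for $C_n^k$. Letting $\gamma\downarrow e^{\Delta_k}$ and $\eta\downarrow0$, and using \eqref{eq:reduce}, completes the proof for bounded losses.

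\subsection{Proof of Theorem~\ref{thm:code}}\label{sec:code}
We start with the lower bound
\begin{align}\label{eq:lower2}
C_n^{\rm code}\ge e^{n\Dc_k}\quad\text{for every }n,
\end{align}
for which we may assume that $C_n^{\rm code}<\infty$. When the $P_j$ are point masses, the arrays used for \eqref{eq:lower1} are code arrays. This accounts for the first term in \eqref{eq:code}.

For the second term, let $\rho\in(0,k-1)$ and $\alpha=1/(1+\rho)$. We use a random code whose weights form the Poisson process of Ruelle~\cite{Ruelle}. Take a Poisson process on $\cX^n\times(0,\infty)$ with intensity $P^n(x^n)\,\alpha t^{-\alpha-1}dt$. Regard each point $(x^n,t)$ as a message with codeword $x^n$ and weight $t$. For fixed $y^n$, the positive numbers $tW^n(y^n|x^n)$ form a Poisson process with intensity $c\,\alpha t^{-\alpha-1}dt$, where $c=\sum_{x^n}P^n(x^n)W^n(y^n|x^n)^\alpha$. Its $i$th largest point has the law of $(c/g_i)^{1+\rho}$, where $g_i$ is a sum of $i$ independent unit exponential variables. Therefore
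\begin{align}
\E\,T[p,W]=e^{-nE_0(\rho,P,W)}\sum_{i\ge k}\frac{\Gamma(i-1-\rho)}{\Gamma(i)},
\end{align}
and likewise for $V$. The series is positive and finite because $1<1+\rho<k$. For each $j$, the messages of weight above $1/j$ form a finite code array. Apply the definition of $C_n^{\rm code}$ to these arrays, let $j\to\infty$ by monotone convergence, and take expectations. This gives $C_n^{\rm code}\ge\exp(n[E_0(\rho,P,V)-E_0(\rho,P,W)])$. The endpoints $\rho=0$ and $\rho=k-1$ follow by continuity, which proves \eqref{eq:lower2}.

For the upper bound, assume that $\gamma_0=e^{\Dc_k}$ is finite. We cannot merge rows here, since a merged code array is not a code array. Instead we construct one functional for all numbers of messages. Let $\mathcal H$ be the set of finite nonnegative combinations of the functions
\begin{align}\label{eq:cone}
w\mapsto\prod_{j=1}^kw(x_j)^{s_j}\quad(s\in\mathcal S_k),\qquad
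w\mapsto\Big(\sum_xP(x)w(x)^\alpha\Big)^{1/\alpha}\quad\big(\tfrac1k\le\alpha\le1\big).
\end{align}
By the definition of $\Dc_k$,
\begin{align}\label{eq:coneineq}
\sum_yh(w_y)\le\gamma_0\sum_zh(v_z)\quad\text{for all }h\in\mathcal H.
\end{align}
The functional will be an integral over a threshold $\lambda$. For most thresholds, its integrand will be close to an element of $\mathcal H$. The first form in \eqref{eq:cone} appears when few messages reach the threshold, and the second when many do.

\emph{Step 1: The functional.} For $r>0$, let $\xi$ be the convolution of $t\mapsto\min\{t,0\}$ with the density $r(1-r|t|)_+$. Then $\xi$ is twice continuously differentiable, $0\le\xi'\le1$, and $-r\le\xi''\le0$. For $a>0$ put
\begin{align}
\phi(a)=e^{\xi(\log a)},\qquad \sigma(a)=\xi'(\log a),
\end{align}
and let $\phi(0)=0$. The following properties are immediate.
\begin{itemize}
\item[(a)] $e^{-1/r}\min\{a,1\}\le\phi(a)\le\min\{a,1\}$. For $0<a\le e^{-1/r}$, we have $\phi(a)=a$ and $\sigma(a)=1$.
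\item[(b)] $\phi(a)$ is non-decreasing and $\phi(a)/a$ is non-increasing. In particular, $\phi$ is subadditive.
\item[(c)] $e^{-r(\log\tau)^2/2}\,\tau^{\sigma(a)}\le\phi(a\tau)/\phi(a)\le\tau^{\sigma(a)}$ for $a,\tau>0$.
\end{itemize}
For $M\ge1$, let $\theta=e^{-1/r}M^{-k}$ and define
\begin{align}\label{eq:F}
F(\pi)=\int_0^\infty\phi\Big(\theta\sum_{|G|=k}\ \prod_{u\in G}\phi(\pi_u/\lambda)\Big)\,d\lambda,
\end{align}
where $G$ runs over the sets of $k$ indices. Let $J=T\log(eS/T)$, with $J=0$ when $T=0$. We claim that there are $c,c'>0$, depending only on $k,r,M$, such that
\begin{align}\label{eq:Fbounds}
cT\le F\le c'J,\qquad\text{and}\qquad F\ge cJ\ \text{ if }k=2.
\end{align}
If $T=0$, then $F=0$. Otherwise sort $\pi$ in decreasing order and put $a_u=\min\{\pi_u/\lambda,1\}$. Counting ordered tuples of distinct indices for the first inequality, and increasing tuples for the second, gives
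\begin{align}
\frac1{k!}\,\Pi\le\sum_{|G|=k}\ \prod_{u\in G}a_u\le\Pi,\qquad \Pi=\prod_{j=1}^k\sum_{u\ge j}a_u.
\end{align}
By (a), the integrand of \eqref{eq:F} is within constant factors of $\min\{1,\Pi\}$. For $\lambda\le T$, every factor of $\Pi$ is at least one. For $\lambda>T$, the last factor equals $T/\lambda$, every factor is at most $k$, and the first factor lies between $\min\{1,S/\lambda\}$ and $k\min\{1,S/\lambda\}$. Since $\int_T^\infty\min\{1,S/\lambda\}(T/\lambda)\,d\lambda=J$, we obtain \eqref{eq:Fbounds}. We also have
\begin{align}\label{eq:J}
T\le J\le\eta^{-1}T^{1-\eta}S^\eta\quad\text{for all }\eta\in(0,1).
\end{align}
By Lemma~\ref{lem:hybrid}, it now suffices to prove the following: for every $\gamma>\gamma_0$ there are $r$ and $M$ such that
\begin{align}\label{eq:goal}
F[A,W]\le\gamma F[A,V]\quad\text{for all code arrays }A\text{ of length }1.
\end{align}

\emph{Step 2: A reference integrand.} Fix such an array and discard its zero rows. Row $u$ then has a weight $\pi_u>0$ and a letter $x_u$. Let $\cG$ be the family of sets $G$ of $k$ rows for which some $z$ has $V(z|x_u)>0$ for all $u\in G$. Since $\gamma_0<\infty$, every set of $k$ rows whose letters have a common output under $W$ is also in $\cG$. If $\cG$ is empty, both sides of \eqref{eq:goal} vanish. Otherwise, for $\lambda>0$ and a column $w$, define
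\begin{gather}
\phi_u=\phi(\pi_u/\lambda),\quad s_u=\sigma(\pi_u/\lambda),\quad t_u=\frac{\phi(\pi_uw(x_u)/\lambda)}{\phi_u},\quad \phi_G=\prod_{u\in G}\phi_u,\quad s_G=\sum_{u\in G}s_u,\\
N=\sum_{G\in\cG}\phi_G,\quad N_w=\sum_{|G|=k}\phi_G\prod_{u\in G}t_u,\quad \Phi=\phi(\theta N),\quad \Phi_w=\phi(\theta N_w),\quad \beta=\sigma(\theta N).
\end{gather}
Then $F(Aw)=\int\Phi_w\,d\lambda$. By (b), $w(x_u)\le t_u\le1$. Only sets in $\cG$ contribute to $N_w$, so $N_w\le N$ and $\Phi_w\le\Phi$. Also $\sum_zN_{v_z}\ge\delta^kN$, and so (b) gives $\sum_z\Phi_{v_z}\ge\delta^k\Phi$. Hence
\begin{align}\label{eq:ref}
\int_0^\infty\Phi\,d\lambda\le\delta^{-k}F[A,V].
\end{align}

\emph{Step 3: Concentration of the local exponents.} Let $\langle\cdot\rangle$ denote the average over $G\in\cG$ with weights $\phi_G/N$, and put $\omega=\langle(1-\beta s_G)^2\rangle^{1/2}$. We claim that
\begin{align}\label{eq:conc}
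\int_0^\infty\omega^2\,\Phi\,d\lambda\le2k^2r\int_0^\infty\Phi\,d\lambda.
\end{align}
We bound a variance by integrating a second derivative, a device familiar from spin glasses~\cite{GG}. Write $\lambda=e^\tau$ and $g(\tau)=\log(\lambda\Phi)=\tau+\xi(\log\theta+\log N)$. Differentiating in $\tau$, we have $(\log\phi_G)'=-s_G\in[-k,0]$ and $(\log\phi_G)''\ge-kr$. Hence
\begin{align}
(\log N)'=-\langle s_G\rangle,\qquad(\log N)''\ge\mathsf v-kr,\qquad\text{where }\mathsf v=\langle s_G^2\rangle-\langle s_G\rangle^2.
\end{align}
It follows that $g'=1-\beta\langle s_G\rangle$ and $g''\ge-k^2r+\beta(\mathsf v-kr)$. Since $0\le\beta\le1$,
\begin{align}
(g')^2+g''\ge(1-\beta\langle s_G\rangle)^2+\beta^2\mathsf v-2k^2r=\omega^2-2k^2r.
\end{align}
Both $g'$ and $g''$ are bounded. Moreover, $e^g$ decays exponentially as $\tau\to\pm\infty$, because $\Phi\le1$ and $\Phi=O(\lambda^{-k})$. Therefore $\int((g')^2+g'')e^g\,d\tau=\int(e^g)''d\tau=0$. As $e^gd\tau=\Phi\,d\lambda$, this proves \eqref{eq:conc}.

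\emph{Step 4: Approximation by $\mathcal H$.} We claim that for every $\epsilon>0$ there are $\omega_0,r_0>0$ and $M$, depending only on $\epsilon,k,d,\delta$, with the following property. If $r\le r_0$ and $\lambda$ satisfies $\omega\le\omega_0$, then some $h\in\mathcal H$ satisfies
\begin{align}\label{eq:approx}
|\Phi_w-h(w)|\le\epsilon\,\Phi\quad\text{for every column }w.
\end{align}
In this step, $o(1)$ denotes a quantity that tends to zero as $\omega_0$, $r$, and $1/M$ tend to zero, uniformly in $A$, $\lambda$, and $w$. Let $b=\log(1/\delta)$. By (c), for every $a>0$,
\begin{align}\label{eq:tu}
|t_u-w(x_u)^a|\le b\,|s_u-a|+rb^2/2.
\end{align}
Indeed, both numbers vanish if $w(x_u)=0$. Otherwise they lie in $(0,1]$ and their logarithms differ by at most the right-hand side. We distinguish two cases according to the size of $m=\sum_u\phi_u$.

\emph{Case $m\le M$.} Here $\theta N\le\theta M^k=e^{-1/r}$. By (a), $\beta=1$, $\Phi=\theta N$, and $\Phi_w=\theta N_w$. For each $G\in\cG$, choose $(a_{G,u})_{u\in G}\in\mathcal S_k$ with $\sum_{u\in G}|a_{G,u}-s_u|\le|1-s_G|+r$. To do so, normalize $(s_u)_{u\in G}$ and perturb it slightly; if $s_G=0$, any choice works. Put
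\begin{align}
h(w)=\theta\sum_{G\in\cG}\phi_G\prod_{u\in G}w(x_u)^{a_{G,u}}.
\end{align}
Two products of numbers in $[0,1]$ differ by at most the sum of the differences of their factors. So \eqref{eq:tu} and $\langle|1-s_G|\rangle\le\omega$ give
\begin{align}
|\Phi_w-h(w)|\le(b\omega+br+krb^2/2)\,\Phi=o(1)\,\Phi.
\end{align}

\emph{Case $m>M$.} We may assume that $\omega_0\le1/2$ and $M\ge2k^2d^k$. Put $q_u=\phi_u/m\le1/M$ and $P(x)=\sum_{u:x_u=x}q_u$. Draw $u_1,\dots,u_k$ independently from $q$. They fail to be distinct with probability at most $k^2/M$. The event $\{u_1,\dots,u_k\}\in\cG$ has probability $\nu=k!N/m^k$, and conditionally on it the set has law $\phi_G/N$. Any $k$ distinct rows with the same letter form a set in $\cG$, so
\begin{align}\label{eq:nu}
\nu\ge\sum_xP(x)^k-k^2/M\ge d^{-k}/2.
\end{align}

Since $|1-\beta\langle s_G\rangle|\le1/2$ and $s_G\le k$, we have $\beta\ge1/(2k)$. Let $\alpha_0=1/(k\beta)\in[1/k,2]$ and $D_u=s_u-\alpha_0\in[-2,2]$. For $G\in\cG$ we have $\sum_{u\in G}D_u=(\beta s_G-1)/\beta$. Hence, for every letter $x$ with $P(x)>0$,
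\begin{align}\label{eq:second}
\E\Big[\Big(\sum_{j=1}^kD_{u_j}\Big)^2\mathbf 1\{x_{u_1}=\dots=x_{u_k}=x\}\Big]\le4k^2\omega^2+4k^4/M=o(1).
\end{align}
Conditionally on the event in \eqref{eq:second}, the $D_{u_j}$ are independent and identically distributed, so the cross terms have nonnegative means. The left-hand side is therefore at least $P(x)^k\mu_x^2$, where $\mu_x=\E[\,|D_{u_1}|\mid x_{u_1}=x]\le2$. Thus $(P(x)\mu_x)^k\le2^{k-2}P(x)^k\mu_x^2=o(1)$, and summing over $x$ gives $\sum_uq_u|D_u|=o(1)$.

Let $\alpha=\min\{\alpha_0,1\}\in[1/k,1]$. Since $s_u\le1$, both $|s_u-\alpha|$ and $\alpha_0-\alpha$ are at most $|D_u|$ for every $u$. Consequently,
\begin{align}\label{eq:alpha}
\sum_uq_u|s_u-\alpha|=o(1),\qquad\beta=\frac1{k\alpha}+o(1).
\end{align}
Put $\tau=N_w/N\in[0,1]$. By \eqref{eq:tu}, \eqref{eq:nu}, and \eqref{eq:alpha},
\begin{align}
\tau=\frac1\nu\,\E\Big[\mathbf 1\{u_1,\dots,u_k\text{ distinct}\}\prod_jt_{u_j}\Big]
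=\frac1\nu\Big(\sum_uq_ut_u\Big)^k+o(1)
=\frac1\nu\Big(\sum_xP(x)w(x)^\alpha\Big)^k+o(1).
\end{align}
If $\tau=0$, then $\Phi_w=0$. If $\tau>0$, then (c) gives $0\le\tau^\beta-\Phi_w/\Phi\le\frac r2\tau^{1/(2k)}(\log\tau)^2=o(1)$. The map $(\tau,\beta)\mapsto\tau^\beta$ is uniformly continuous on $[0,2d^k]\times[\frac1{2k},1]$. Therefore
\begin{align}
\frac{\Phi_w}{\Phi}=\nu^{-1/(k\alpha)}\Big(\sum_xP(x)w(x)^\alpha\Big)^{1/\alpha}+o(1).
\end{align}
None of $\Phi,\nu,\alpha,P$ depends on $w$, so this proves \eqref{eq:approx} in the second case.

\emph{Step 5: Integration over the threshold.} Fix $\epsilon$, take $\omega_0,r_0,M$ from Step~4, and choose $r\le r_0$ with $2k^2r\le\epsilon\omega_0^2$. Where $\omega\le\omega_0$, \eqref{eq:coneineq} and \eqref{eq:approx} give
\begin{align}
\sum_y\Phi_{w_y}\le\gamma_0\sum_z\Phi_{v_z}+\epsilon(|\cY|+\gamma_0|\cZ|)\,\Phi.
\end{align}
Where $\omega>\omega_0$, we use $\sum_y\Phi_{w_y}\le|\cY|\Phi$. By \eqref{eq:conc} and Markov's inequality, these thresholds carry at most a fraction $\epsilon$ of $\int\Phi\,d\lambda$. Integrating and using \eqref{eq:ref}, we obtain
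\begin{align}
F[A,W]\le\big(\gamma_0+\epsilon\,\delta^{-k}(2|\cY|+\gamma_0|\cZ|)\big)F[A,V].
\end{align}
Taking $\epsilon$ small proves \eqref{eq:goal}. By \eqref{eq:Fbounds} and \eqref{eq:J}, the bound \eqref{eq:hybrid} holds for $C_n^{\rm code}$ with every $\gamma>\gamma_0$ and $\eta\in(0,1)$. Letting $\gamma\downarrow\gamma_0$ and $\eta\downarrow0$ completes the proof for bounded losses.

\subsection{Proof of Theorem~\ref{thm:decision}}\label{sec:decision}
Up to constant factors depending only on $\mathsf L$, the Bayes risk $\min_a\sum_u\pi_u\mathsf L(u,a)$ equals
\begin{align}
\min_a\ \max_{u:\,\mathsf L(u,a)>0}\pi_u=\max_G\ \min_{u\in G}\pi_u,
\end{align}
where $G$ runs over the minimal conflicting sets and an empty maximum is zero. This is the bottleneck identity of~\cite{EF}. It holds because either side is at least $t>0$ exactly when $\{u:\pi_u\ge t\}$ is conflicting. The risk is thus within constant factors of $\sum_G\min_{u\in G}\pi_u$.

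After summation over outputs, a term with $|G|=1$ is the same for both channels. For a term with $|G|=j\ge2$, Theorem~\ref{thm:secret} shows that the worst-case ratio has rate at most $\Delta_j$. Moreover, $\Delta_j\le\Delta_k$ for $j\le k$, as one sees by repeating a distribution in \eqref{eq:secret} and splitting its exponent. This gives the upper bound.

For the lower bound, restrict $U$ to a minimal conflicting set of size $k$. No other minimal conflicting set is contained in it, so only one term remains. The bound $C_n^k\ge e^{n\Delta_k}$ then applies.

\appendices
\section{The Logarithmic Loss}\label{app:log}
Let $k=2$, $\ell(t)=-\log t$, and $H(\pi)=\sum_u\pi_u\log(S/\pi_u)$. If $|p|=1$, then $H_\ell(U|Y^n)=H(U|Y^n)=H[p,W]$. Both $R_n(\ell)$ and $\Rc_n(\ell)$ are at least one, as a constant $X^n$ shows.

Put $\Lambda_n=1+\log(2d^n)$. For vectors with at most $2d^n$ entries,
\begin{align}\label{eq:HJ}
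J/3\le H\le\Lambda_nJ.
\end{align}
Indeed, every entry other than the largest is at most $\min\{T,S/2\}$. Hence $H\ge T\max\{\log(S/T),\log2\}\ge J/3$. The largest entry contributes at most $T$ to $H$. By concavity, the others contribute at most $T\log(2d^nS/T)$.

\emph{Upper bounds.} We have
\begin{align}
H(\pi)=\sum_u\int_0^\infty\min\{t\pi_u,\,S-\pi_u\}\,\frac{dt}{(1+t)^2}.
\end{align}
Apply the definition of $C_n^k$, with $k=2$, to the array with rows $t\,p(u,\cdot)$ and $\sum_{u'\ne u}p(u',\cdot)$. Integrating and summing gives $R_n(\ell)\le C_n^k$, and the right-hand side has rate $\Delta_2$.

For codes, $H(U|Y^n)=H(X^n|Y^n)+H(U|X^n)$, and the same holds with $Z^n$. So it suffices to consider diagonal arrays. Suppose that $\gamma>e^{\Dc_2}$, and take $F$ as in \eqref{eq:goal}. By \eqref{eq:Fbounds}, \eqref{eq:HJ}, and Lemma~\ref{lem:hybrid},
\begin{align}
H[p,W]\le\frac{\Lambda_n}c\,F[p,W]\le\frac{\Lambda_n\gamma^n}c\,F[p,V]\le\frac{3c'\Lambda_n\gamma^n}c\,H[p,V].
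\end{align}
Hence $\limsup_n\frac1n\log\Rc_n(\ell)\le\Dc_2$.

\emph{Lower bounds.} We first show that $C_n^{\rm code}\le C_n^{\rm diag}+1$. Write $P_e$ for the optimal error probability. Guessing the codeword and then its most likely message gives $P_e(U|Y^n)\le P_e(X^n|Y^n)+P_e(U|X^n)$. For a code, both $P_e(X^n|Z^n)$ and $P_e(U|X^n)$ are at most $P_e(U|Z^n)$, and the claim follows.

Now consider either the arrays with two rows, with $(R,\Delta)=(R_n(\ell),\Delta_2)$, or the diagonal arrays, with $(R,\Delta)=(\Rc_n(\ell),\Dc_2)$. We may assume that $R<\infty$. On the chosen class, \eqref{eq:J}, \eqref{eq:HJ}, and H\"older's inequality give
\begin{align}
T[p,W]\le3H[p,W]\le3R\,H[p,V]\le3R\Lambda_n\eta^{-1}\,T[p,V]^{1-\eta}|p|^\eta.
\end{align}
Combining Lemma~\ref{lem:trunc} with \eqref{eq:lower1} or \eqref{eq:lower2}, we obtain in both cases
\begin{align}
e^{n\Delta}\le2\big(3R\Lambda_n\eta^{-1}2^\eta(d/\delta)^{n\eta}\big)^{1/(1-\eta)}.
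\end{align}
Thus $\liminf_n\frac1n\log R\ge(1-\eta)\Delta-\eta\log(d/\delta)$. Letting $\eta\downarrow0$ completes the proofs of Theorems~\ref{thm:secret} and~\ref{thm:code}.

\section{Proof of Proposition~\ref{prop:finite}}\label{app:finite}
For this loss $R_n(\ell)=C_n^{\rm all}$, so the lower bound follows from \eqref{eq:lower1}. All entries of $PW$ and $PV$ are at least $\delta$, for every $P$. Hence \eqref{eq:bounded} holds for all arrays of length $1$ with $k$ rows, with $\eta=0$ and $b=\log(1/\delta)$. The first part of Lemma~\ref{lem:hybrid} and \eqref{eq:fbounds} give
\begin{align}
C_n^k\le k^{1/r}\exp\big(n\Delta_k+nrb^2/2\big).
\end{align}
Choosing $r=b^{-1}\sqrt{2(\log k)/n}$ and applying \eqref{eq:reduce} gives the upper bound.

\end{document}
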